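\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{reductionstub}{Lemma~\ref{lem:reduction}}
\newtheorem*{hardstub}{Theorem~\ref{thm:hard}}
\newtheorem*{existstub}{Theorem~\ref{thm:exist}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\feas}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}

\begin{document}

\title{Farsighted Stable Sets Can Fail to Exist with Transferable Utility when Teams Survive Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When teams compete for a project, an agent who considers leaving her team should anticipate how the others will react. The farsighted stable set of Ray and Vohra describes the agreements that survive such reasoning. It was known that this set may fail to exist if utility is not transferable. We show that it may also fail to exist with transferable utility. Our game has one client and six agents, and each coalition is worth $0$ or $1$. The result holds for every rule under which a team that loses members carries on, with nobody paid less, if it can still do the project, and disbands otherwise. The game is not superadditive; for one tailored rule, which also satisfies the axioms of Ray and Vohra, we obtain a superadditive example. Under the former rules, deciding existence is NP-hard. In contrast, a market for a single project always has a farsighted stable set if every departure dissolves the team.
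\end{abstract}

\section{Introduction}

Suppose that a client has one project to award and that several overlapping teams of subcontractors are able to complete it. An agreement names a team, a price, and a division of this price among the team's members. Almost any agreement can be challenged: the client may find a cheaper team, and a subcontractor may find partners who pay her more. The new agreement can be challenged in turn. A prudent participant thus asks where the whole chain of reactions will end. Is there always a consistent answer?

Skowron, Rzadca and Datta~\cite{srd} reach this question in their study of decentralized bidding for complex projects. They show that a team immune to all deviations may not exist, and they introduce weakly winning teams, whose members look one step further ahead. They also discuss unlimited foresight. Using three agents and integer salaries, they observe that stable sets, farsighted or not, may be missing, and they suggest farsighted stability, in its conservative form, for further study. Their example leaves open what happens when money is divisible. The market is then a cooperative game with transferable utility (a TU game).

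For TU games, existence of stable sets is an old concern. Von Neumann and Morgenstern~\cite{vnm} regarded it as essential to their theory, and more than twenty years passed before Lucas~\cite{lucas} found a TU game with no stable set. Harsanyi~\cite{harsanyi} objected that stable sets treat players as myopic, and proposed to compare outcomes through chains of deviations; see also Chwe~\cite{chwe}. With Harsanyi's relation Lucas's game has a stable set~\cite{dx}, and so does every TU game whose grand coalition is worth more than its members separately~\cite{bds}. However, this relation lets a deviating coalition dictate the payoffs of the players outside it.

Ray and Vohra~\cite{rv} removed this defect, and their \emph{farsighted stable set} became the starting point for later work~\cite{dvar, dv, rvmax}. They characterized the farsighted stable sets that have a single payoff vector, which gives existence whenever the core has a nonempty interior. They also proved existence for a large class of simple games. In the other direction, they gave a game with non-transferable utility that has no farsighted stable set~\cite[Supplement, Example~O.2]{rv}. To the best of our knowledge, the counterpart of the question settled by Lucas has remained open: does every TU game have a farsighted stable set?

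Our main contribution is a negative answer (Theorem~\ref{thm:main}). The counterexample is a market with one client and six agents. In the framework of Ray and Vohra one must specify what happens to a coalition that some members have left. We use their monotonicity assumption for simple games: if the remaining members can still earn the surplus, they stay together and none of them loses. Otherwise, we let them disband. The result holds however the money of those who left is shared. The game is not superadditive. If the rule may be tailored to the game, within the two axioms of Ray and Vohra, existence fails even for one buyer and six identical sellers (Proposition~\ref{prop:super}).

The obstacle to such a result is that no agreement is safe from all chains of deviations, unless it pays some participant nothing. So we cannot start, as Lucas does, from a core that dominates most outcomes. We use instead the fact that nobody joins a team for a zero gain. Our market reduces the problem to a classical stable set problem on an \emph{open} simplex, in which the effective coalitions are the edges of a graph. We then find a graph on six vertices for which this problem has no solution.

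We also show that deciding existence is NP-hard, and we identify two cases in which existence is guaranteed. The results are collected in Table~\ref{tab:summary}. Proofs that do not appear in the main text are in the appendix.

\begin{table}[t]
\small
\caption{Existence of farsighted stable sets in markets for a single project with divisible money. The rules are defined in Section~\ref{sec:model}.}
\label{tab:summary}
\begin{center}
\begin{tabular}{l|p{4.3cm}|l|l}
rule & markets & existence & result \\ \hline
continuation & unit surplus, six agents & Not always & Theorem~\ref{thm:main} \\ \hline
tailored & one buyer, six identical sellers & No & Proposition~\ref{prop:super} \\ \hline
continuation & unit surplus, teams listed & NP-hard & Theorem~\ref{thm:hard} \\ \hline
continuation & no two nested teams of maximum surplus & Always & Theorem~\ref{thm:exist} \\ \hline
dissolution & all & Always & Theorem~\ref{thm:exist} \\
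\end{tabular}
\end{center}
\end{table}

\section{The Market for a Project: a Formal Model}\label{sec:model}

A \emph{market} consists of a client, denoted by $0$, a set $N$ of $n$ agents, and a nonempty family $\feas$ of nonempty subsets of $N$, the \emph{feasible teams}. As in~\cite{srd}, the family $\feas$ is arbitrary. Each feasible team $T$ has a \emph{surplus} $w(T) > 0$, the client's valuation $v$ less the team's cost. For instance, in the project salary model of~\cite{srd} agent $i$ has a minimal salary $\phi_i^{\min}$, and we take $w(T) = v - \sum_{i \in T} \phi_i^{\min}$. A market has \emph{unit surplus} if $w(T) = 1$ for all $T \in \feas$. Up to scaling, this is the case when the agents have the same hourly cost and every team needs the same total number of hours.

Unlike in~\cite{srd}, the client is a player, payoffs are net of costs, and money is always divisible. A coalition $\{0\} \cup T$ with $T \in \feas$ is called \emph{productive} and is worth $w(T)$. Every other coalition is worth $0$. This defines a TU game on $N \cup \{0\}$.

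We now recall the definitions of Ray and Vohra~\cite{rv}. A \emph{state} $x$ is a partition of the players into \emph{blocks}, together with payoffs $x_i \geq 0$ such that each block divides exactly its worth. In a \emph{move}, a nonempty set $S$ of players leave their blocks, form a new block, and divide its worth as they wish. The blocks disjoint from $S$ and their payoffs do not change. These are the two axioms that Ray and Vohra impose on moves.

If a block $B$ meets $S$, the fate of the \emph{remainder} $B \setminus S$ is decided by a \emph{rule}, as a function of $B$, of its payoffs, and of $B \cap S$. In all the rules that we consider the remainder either \emph{disbands} into singletons or \emph{carries on}, which means that it stays together as a productive block in which nobody is paid less than before. An empty remainder counts as disbanded. Note that the departure of the client always disbands a block.

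\begin{definition}
Under the \emph{dissolution rule} every remainder disbands. Under a \emph{continuation rule} a remainder carries on if it is productive and its worth is at least the sum of its members' current payoffs; otherwise it disbands.
\end{definition}

The dissolution rule is the $\gamma$-model of Hart and Kurz~\cite{hk}. It matches the game in~\cite{srd}, where a team exists only if all its members agree to it. There are many continuation rules, as the freed money can be shared in any way. With unit surplus, a productive remainder always carries on under such a rule.

\begin{definition}
A state $y$ \emph{farsightedly dominates} a state $x$ if there are states $x = z^0, z^1, \dots, z^m = y$, with $m \geq 1$, such that each $z^k$ results from $z^{k-1}$ by a move of a set $S^k$, and $y_i > z^{k-1}_i$ for all $i \in S^k$.
\end{definition}

\begin{definition}
Let $\succ$ be a relation on a set $X$. A set $K \subseteq X$ is \emph{stable} if (i) there are no $x, y \in K$ with $y \succ x$, and (ii) for each $x \in X \setminus K$ there is $y \in K$ with $y \succ x$. A \emph{farsighted stable set} is a set of states that is stable for farsighted domination.
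\end{definition}

We refer to (i) and (ii) as internal and external stability.

\section{From Chains of Moves to Contracts}

Every productive coalition contains the client, so a state has at most one productive block. We describe this block by a \emph{contract}: a feasible team $T$ and a nonnegative division $x$ of $w(T)$ among the \emph{members} $\{0\} \cup T$. We put $x_i = 0$ for all other players. A contract is \emph{positive} if each member gets a strictly positive payoff.

\begin{definition}
A positive contract $y$ \emph{beats} a contract $x$ if the block of $x$ can be made to disband by a sequence of departures, in each of which every departing member gets strictly more in $y$ than she currently gets.
\end{definition}

In particular, $y$ beats $x$ if $y_0 > x_0$, and $y$ does not beat $x$ if no member of $x$ gets more in $y$. By a \emph{stable set of contracts} we mean a stable set for the relation ``beats'' on the set of positive contracts.

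\begin{lemma}\label{lem:reduction}
For every market and every rule as in Section~\ref{sec:model}, a farsighted stable set exists if and only if a stable set of contracts exists.
\end{lemma}

With unit surplus the relation does not depend on how the freed money is shared. For a contract $x$ with team $T$, let $\Gamma(y,x) = \{i \in T : y_i > x_i\}$.

\begin{lemma}\label{lem:beats}
Consider a market with unit surplus and a continuation rule. A positive contract $y$ beats a contract $x$ with team $T$ if and only if $y_0 > x_0$ or $T \setminus S \notin \feas$ for some $S \subseteq \Gamma(y,x)$.
\end{lemma}
\begin{proof}
If the condition holds, a single departure, of the client or of $S$, disbands the block. Conversely, assume that $y$ beats $x$ and $y_0 \leq x_0$. While the block carries on, the payoffs of its members do not fall. Thus, the set $S$ of all the members who depart is contained in $\Gamma(y,x)$. The last remainder is $\{0\} \cup (T \setminus S)$. It disbands, so $T \setminus S \notin \feas$.
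\end{proof}

\section{A Market with No Farsighted Stable Set}

Let $H = \{a_1, a_2, a_3, b_1, b_2, b_3\}$. Consider the graph on $H$ with the six edges
\begin{align*}
a_1a_2, \quad a_2a_3, \quad a_3a_1, \qquad a_1b_1, \quad a_2b_2, \quad a_3b_3,
\end{align*}
that is, a triangle with one pendant vertex attached to each corner. A \emph{cover} is a subset of $H$ that meets every edge. One may think of the edges as tasks, each of which can be done by either of its two ends. The three pendant edges are disjoint, so each cover has at least three elements.

\begin{theorem}\label{thm:main}
Consider the market with unit surplus in which $N = H$ and the feasible teams are the single agents and the covers. Under every continuation rule, this seven-player TU game has no farsighted stable set.
\end{theorem}

We first study the division of a fixed amount within the team $H$. Then we show that a farsighted stable set cannot avoid this problem.

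\subsection{Dividing Money when Everybody Must Be Paid}

For $\theta > 0$, let $\Delta_\theta$ be the set of vectors in $\reals^H$ whose coordinates are strictly positive and sum to $\theta$. For $x, y \in \Delta_\theta$ we write $y \succ x$ if $y$ is strictly greater than $x$ at both ends of some edge.

If zero payoffs were allowed, the divisions of the whole amount between $a_1$ and $a_2$ would form a stable set. Strict positivity changes the answer.

\begin{lemma}\label{lem:open}
The relation $\succ$ on $\Delta_\theta$ has no stable set.
\end{lemma}
\begin{proof}
Suppose that $K$ is a stable set. By external stability, $K \neq \emptyset$. We write $u_i(x)$ for the payoff of $a_i$ and $t_i(x)$ for the payoff of $b_i$, and we put $u(x) = (u_1(x), u_2(x), u_3(x))$. The plan is as follows. A positive payoff of $b_i$ can be defended only with the help of $a_i$, so $a_i$ must always be able to gain within $K$. This determines enough of the shape of $K$ to find a point that violates stability.

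\medskip\noindent\emph{Step 1. For every $x \in K$, every $i$ and every $\varepsilon > 0$, there is $y \in K$ with $u_i(y) > u_i(x)$ and $t_i(y) > t_i(x) - \varepsilon$.}

We may assume that $\varepsilon < t_i(x)$. Let $x' \in \Delta_\theta$ be obtained from $x$ by taking $\varepsilon$ from $b_i$ and giving $\varepsilon/5$ to each of the other five agents. Then $x' \succ x$, so $x' \notin K$, and there is $y \in K$ with $y \succ x'$. If the edge witnessing this did not contain $b_i$, it would also witness $y \succ x$. Hence, this edge is $a_ib_i$, and $y$ is as required.

\medskip\noindent\emph{Step 2. There is a nonnegative vector $\beta \in \reals^3$ such that each $x \in K$ satisfies $u(x) \geq \beta$, with strict inequality in at most one coordinate.}

Let $A$ be the closure of $\{u(x) : x \in K\}$. Any two of $a_1, a_2, a_3$ form an edge, and strict inequalities persist under small perturbations. Thus, internal stability gives:
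\begin{align}
\text{no point of $A$ exceeds another point of $A$ in two coordinates.} \label{eq:two}
\end{align}
Let $U_i = \sup_{x \in K} u_i(x)$. By Step~1, $u_i(x) < U_i$ for all $x \in K$. For each $i$ choose a sequence in $K$ along which $u_i$ strictly increases to $U_i$. By~\eqref{eq:two}, the other two coordinates of $u$ do not increase along this sequence. Hence, $u$ converges along it to a point $p^i \in A$ with $p^i_i = U_i$ and $p^i_j < U_j$ for $j \neq i$.

Let $\{i,j,k\} = \{1,2,3\}$. The point $p^i$ exceeds $p^j$ in coordinate $i$, and $p^j$ exceeds $p^i$ in coordinate $j$. By~\eqref{eq:two} they agree in coordinate $k$; let $\beta_k$ be the common value. Thus, $p^i$ is the vector $\beta$ with its $i$-th coordinate replaced by $U_i$, and $\beta_i < U_i$.

Now take $x \in K$. For each $i$, the point $p^i$ exceeds $u(x)$ in coordinate $i$, so by~\eqref{eq:two} we have $u_j(x) \geq \beta_j$ for both $j \neq i$. Hence, $u(x) \geq \beta$. If $u(x)$ exceeded $\beta$ in two coordinates $j$ and $k$, it would exceed $p^i$ in these coordinates, contrary to~\eqref{eq:two}.

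\medskip\noindent\emph{Step 3. The payoffs of the pendant vertices.}

Let $K_i = \{x \in K : u_i(x) > \beta_i\}$. These three sets are disjoint by Step~2, and nonempty because $\beta_i < U_i$. Put $h_i = \sup_{x \in K_i} t_i(x)$; note that $h_i > 0$. We claim that
\begin{align}
u_i(x) = \beta_i \ \text{ and } \ t_i(x) = h_i \qquad \text{for all } x \in K \setminus K_i. \label{eq:off}
\end{align}
The first equality follows from Step~2. If $t_i(x) < h_i$, then some $y \in K_i$ exceeds $x$ at both $a_i$ and $b_i$, which contradicts internal stability. If $t_i(x) > h_i$, then Step~1 with $\varepsilon = t_i(x) - h_i$ gives $y \in K_i$ with $t_i(y) > h_i$, which contradicts the definition of $h_i$. This proves~\eqref{eq:off}. In particular, $t_i(x) \leq h_i$ for all $x \in K$.

Put $\sigma = \theta - \sum_{i=1}^3 (\beta_i + h_i)$. A point of $K_i$ satisfies~\eqref{eq:off} for the other two indices, so
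\begin{align}
u_i(x) + t_i(x) = \beta_i + h_i + \sigma \qquad \text{for all } x \in K_i. \label{eq:on}
\end{align}
Hence, $\sigma > t_i(x) - h_i$ for all $x \in K_i$. Taking the supremum we get $\sigma \geq 0$.

\medskip\noindent\emph{Step 4. The contradiction.}

Define $z \in \Delta_\theta$ by setting, for $i = 1,2,3$,
\begin{align*}
\bigl(u_i(z), t_i(z)\bigr) =
\begin{cases}
(\beta_i + \sigma/3,\ h_i) & \text{if } \sigma > 0, \\
(\beta_i + h_i/2,\ h_i/2) & \text{if } \sigma = 0.
\end{cases}
\end{align*}
In both cases $u(z)$ exceeds $\beta$ in all three coordinates. Take any $x \in K$. By Step~2, $u(x)$ equals $\beta$ in at least two coordinates. Thus, $z \succ x$, and so $z \notin K$.

For the same reason, $x$ does not exceed $z$ at both ends of an edge of the triangle. Consider an edge $a_ib_i$. If $\sigma > 0$, then $t_i(x) \leq h_i = t_i(z)$. If $\sigma = 0$, then by~\eqref{eq:off} and~\eqref{eq:on} both $x$ and $z$ give this edge the total $\beta_i + h_i$. In neither case does $x$ exceed $z$ at both ends. So no $x \in K$ satisfies $x \succ z$, which contradicts external stability.
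\end{proof}

\subsection{Eliminating the Smaller Teams}

A stable set could escape Lemma~\ref{lem:open} by leaving the unpaid agents out of the team. The one-agent teams prevent this: they lure away an indispensable member of any smaller cover, but they do no harm to the full team. We prove this in a form that we will also use for the hardness result.

\begin{definition}
A market has a \emph{trap} $(P, H)$ if $N$ contains a copy of $H$ and a possibly empty set $P$ disjoint from it, such that the feasible teams that meet $H$ are exactly the sets $P \cup C$, where $C$ is a one-element subset of $H$ or a cover.
\end{definition}

\begin{lemma}\label{lem:trap}
Consider a market with unit surplus, a continuation rule, and a trap $(P,H)$. A stable set of contracts contains no contract whose team meets $H$.
\end{lemma}
\begin{proof}
Let $R$ be a stable set of contracts, and let $R_H$ consist of its elements whose teams meet $H$. Suppose that $R_H \neq \emptyset$, and put $P_0 = P \cup \{0\}$.

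The block of a contract $x \in R_H$ disbands when any one member of $P_0$ leaves. By internal stability, $y_p \leq x_p$ for all $y \in R$ and $p \in P_0$. Hence, all the contracts in $R_H$ give the same payoffs $(\pi_p)_{p \in P_0}$ to $P_0$, and
\begin{align}
y_p \leq \pi_p \qquad \text{for all } y \in R \text{ and } p \in P_0. \label{eq:cap}
\end{align}
Let $\theta = 1 - \sum_{p \in P_0} \pi_p$. The contracts in $R_H$ are positive, so $\theta > 0$. Each contract in $R$ gives $H$ a total of $\theta$ or $0$.

For $g \in H$, let $e^g$ be the positive contract with team $P \cup \{g\}$ that pays $\pi$ to $P_0$ and $\theta$ to $g$. No contract in $R$ gives more to any member of $e^g$. By external stability, $e^g \in R$.

Next, suppose that some $x \in R_H$ has the team $P \cup C$ for a cover $C \neq H$. Choose a vertex outside $C$ and a neighbor $g$ of this vertex. Then $g \in C$, and $C \setminus \{g\}$ is not a cover. It also has at least two elements, so $P \cup (C \setminus \{g\})$ is not feasible. Since $x$ is positive, $x_g < \theta$. By Lemma~\ref{lem:beats}, $e^g$ beats $x$, which is impossible.

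Thus, $R_H$ consists of the six contracts $e^g$ and of a set $K$ of contracts with team $P \cup H$. We identify the positive contracts with this team that pay $\pi$ to $P_0$ with the points of $\Delta_\theta$; so $K \subseteq \Delta_\theta$. Take $z \in \Delta_\theta$ and $y \in R$. By~\eqref{eq:cap}, $y_0 \leq z_0$ and $\Gamma(y,z) \subseteq H$. If $\Gamma(y,z)$ contains no edge, then $H \setminus S$ is a cover for every $S \subseteq \Gamma(y,z)$. If it contains an edge $S$, then $H \setminus S$ has four elements and is not a cover. By Lemma~\ref{lem:beats}, $y$ beats $z$ exactly when $\Gamma(y,z)$ contains an edge. A contract in $R \setminus K$ pays at most one agent of $H$. Therefore, $y \in R$ beats $z$ if and only if $y \in K$ and $y \succ z$.

The stability of $R$ now implies that $K$ is a stable set for $\succ$ on $\Delta_\theta$. This contradicts Lemma~\ref{lem:open}.
\end{proof}

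\begin{proof}[Proof of Theorem~\ref{thm:main}]
The market has the trap $(\emptyset, H)$ and every feasible team meets $H$. By Lemma~\ref{lem:trap} a stable set of contracts would be empty, and the empty set is not externally stable. By Lemma~\ref{lem:reduction} there is no farsighted stable set.
\end{proof}

\subsection{A Superadditive Game}

The game in Theorem~\ref{thm:main} is not superadditive, since one agent can do the project but a pair cannot. Its superadditive cover is the familiar market with one buyer and six identical sellers. We can move the graph from the game into the rule. Consequently, the two axioms of Ray and Vohra do not guarantee existence even for superadditive simple games with a nonempty core. The rule below is not a continuation rule, as it disbands some productive remainders.

\begin{proposition}\label{prop:super}
Consider the market with unit surplus in which $N = H$ and every nonempty team is feasible. Suppose that a remainder carries on, sharing the freed money equally, if it consists of the client and a cover, and that it disbands otherwise. Then there is no farsighted stable set.
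\end{proposition}
\begin{proof}
By the argument of Lemma~\ref{lem:beats}, a positive contract $y$ beats a contract $x$ with team $T$ if and only if $y_0 > x_0$ or $T \setminus S$ is not a cover for some nonempty $S \subseteq \Gamma(y,x)$. Let $R$ be a stable set of contracts. It is nonempty, and all its elements give the client the same payoff $1 - \theta$, where $0 < \theta < 1$. As before, $R$ contains the six one-agent contracts $e^g$ that pay $\theta$ to $g$.

Every team $T$ with $2 \leq |T| \leq 5$ has a member $g$ such that $T \setminus \{g\}$ is not a cover. Indeed, if $T$ is not a cover we take any member, and otherwise we take a neighbor of a vertex outside $T$. A contract in $R$ with team $T$ would be beaten by $e^g$. So the remaining contracts in $R$ have team $H$ and form a set $K \subseteq \Delta_\theta$. A contract $y \in R$ beats $z \in \Delta_\theta$ exactly when $\Gamma(y,z)$ contains an edge, that is, when $y \in K$ and $y \succ z$. Thus, $K$ is stable for $\succ$, contrary to Lemma~\ref{lem:open}. Lemma~\ref{lem:reduction} completes the proof.
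\end{proof}

\section{Deciding and Guaranteeing Existence}

Lemma~\ref{lem:trap} gives a way to impose constraints on a stable set. If we attach a trap to a set $P$, the agents in $P$ must earn so much elsewhere that no team of the trap can afford them. Such constraints can express satisfiability.

\begin{theorem}\label{thm:hard}
Under continuation rules it is NP-hard to decide whether a market has a farsighted stable set. This holds for markets with unit surplus whose feasible teams are listed explicitly.
\end{theorem}

Our counterexample has two features: a team can survive a departure, and nested teams tie for the maximum surplus. In a market for a single project both are necessary. Let $w^* = \max_{T \in \feas} w(T)$, and let FCFT denote the problem of finding a cheapest feasible team for given salaries~\cite{srd}.

\begin{theorem}\label{thm:exist}
A market has a farsighted stable set (a) under the dissolution rule, and (b) under every continuation rule, provided that no team of surplus $w^*$ properly contains another such team. In case (a), for the project salary model with rational data, a vector of payoffs that describes such a set can be found with $O(n^2)$ calls to FCFT.
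\end{theorem}

In particular, part (b) applies to the project salary model with strictly positive minimal salaries. The stable sets in this theorem are built from aspirations in the sense of Bennett~\cite{bennett}. We select them by a recursion of the kind used by Chatterjee et al.~\cite{cdrs}.

\section{Conclusions}

We showed that transferable utility does not guarantee the existence of a farsighted stable set. Existence fails in a market with one client and six agents, under every rule that lets a team carry on, with nobody paid less, exactly when it can still do the project. Under these rules it is also NP-hard to recognize the markets that have a farsighted stable set. For a single project, voiding the contract after any departure restores existence.

Two questions remain open. The first is whether existence can fail under a continuation rule in a superadditive game, in particular in a monotone simple game. The second is whether it can fail under the dissolution rule when several productive coalitions may form at the same time.

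\newpage
\appendix

\section{Remaining Proofs}

\begin{reductionstub}
For every market and every rule as in Section~\ref{sec:model}, a farsighted stable set exists if and only if a stable set of contracts exists.
\end{reductionstub}
\begin{proof}
If a state $x$ has a productive block, we denote its contract by $\bar{x}$. We call a state \emph{tidy} if all its unproductive blocks are singletons. Each contract belongs to exactly one tidy state. We first prove two claims.

\medskip\noindent\emph{Claim A. Suppose that $y$ farsightedly dominates $x$. Then $y$ has a positive contract. If $x$ has a contract, then $\bar{y}$ beats $\bar{x}$. If $x$ is tidy, then so is $y$.}

Let $S^1, \dots, S^m$ be the moving sets. Payoffs are nonnegative, so every player who moves has a strictly positive payoff in $y$. The set $S^m$ is a block of $y$. Hence, it is the productive block of $y$, its contract is positive, and it contains every player who moves.

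Suppose that $x$ has a productive block, and follow this block and its successive remainders along the chain. If it never disbanded, $y$ would have a productive block disjoint from $S^m$. This is impossible, as both would contain the client. So it disbands. Each member who leaves it gets strictly more in $y$ than at the time of leaving. Thus, $\bar{y}$ beats $\bar{x}$.

Finally, suppose that $x$ is tidy. Unproductive remainders disband, so an unproductive block of $y$ with at least two players would be one of the sets $S^k$. But all the players who move are in the productive block of $y$. So $y$ is tidy.

\medskip\noindent\emph{Claim B. If a positive contract $c$ beats the contract of a state $x$, then $x$ is farsightedly dominated by some state whose contract is $c$.}

Consider the departures that disband the block. If the last departing set contains the client, replace it by the client alone; this also disbands the block. Perform the departures as moves. Each departing set forms an unproductive block, so afterwards all payoffs are $0$. Now the members of $c$ move together and sign $c$. They all gain in this last move, as $c$ is positive.

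\medskip
$\Longrightarrow$ Let $F$ be a farsighted stable set. Let $R$ be the set of positive contracts whose tidy states are in $F$. If one contract in $R$ beat another, then by Claims~A and~B the tidy state of the former would farsightedly dominate the tidy state of the latter. So $R$ is internally stable. If a positive contract is not in $R$, its tidy state is farsightedly dominated by some $y \in F$. By Claim~A, $\bar{y}$ is in $R$ and beats this contract. So $R$ is externally stable.

$\Longleftarrow$ Let $R$ be a stable set of contracts. Let $F^+$ be the set of all states whose contracts are in $R$. Let $F$ be the set of all states that are not farsightedly dominated by a state in $F^+$. By Claim~A and the internal stability of $R$, we have $F^+ \subseteq F$. Hence, $F$ is externally stable. By Claim~B and the external stability of $R$, no state in $F \setminus F^+$ has a positive contract. By Claim~A such states dominate nothing. Hence, $F$ is internally stable.
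\end{proof}

\begin{hardstub}
Under continuation rules it is NP-hard to decide whether a market has a farsighted stable set. This holds for markets with unit surplus whose feasible teams are listed explicitly.
\end{hardstub}
\begin{proof}
We reduce from 3-SAT, with three distinct literals in each clause. We create four agents $q_1, \dots, q_4$. For each variable $j$ we create an agent $p_j$ and two agents $\ell_j, \bar{\ell}_j$, which we identify with the literals of $j$. We call all these agents \emph{ordinary}. The \emph{ordinary teams} are $Q = \{q_1, \dots, q_4\}$ and, for each $j$, the three two-element subsets of $\{p_j, \ell_j, \bar{\ell}_j\}$.

Let $\mathcal{P}$ consist of all the sets $\{p_j, q_k\}$ and of all the clauses. For each $P \in \mathcal{P}$ we add a fresh copy $H_P$ of $H$ and the teams of the trap $(P, H_P)$. The feasible teams are the ordinary teams and the teams of the traps. Each trap has a constant number of teams, so the list has polynomial length. If one ordinary agent leaves a feasible team, the rest of this team is not feasible. By Lemma~\ref{lem:reduction} it suffices to show that a stable set of contracts exists if and only if the formula is satisfiable.

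$\Longleftarrow$ Fix a satisfying assignment. Put $r_i = 1/5$ for the client, for each $q_k$ and for each false literal. Put $r_i = 3/5$ for each $p_j$ and for each true literal. Then
\begin{align}
r_0 + \sum_{i \in T} r_i \geq 1 \qquad \text{if $T$ is an ordinary team or $T \in \mathcal{P}$.} \label{eq:sat}
\end{align}
Let $R$ consist of the contracts that pay according to $r$ and whose team is $Q$ or an ordinary pair containing a false literal. These are exactly the ordinary teams for which~\eqref{eq:sat} is an equality. The client and each ordinary agent are members of some contract in $R$. No member of a contract in $R$ gains in another one, so $R$ is internally stable.

Let $x \notin R$ be a positive contract. We claim that $x$ pays some member $i$, who is the client or an ordinary agent, less than $r_i$. If the team of $x$ is ordinary, this follows from~\eqref{eq:sat} and $x \notin R$. If it belongs to the trap $(P, H_P)$, this follows from~\eqref{eq:sat}, because $P \cup \{0\}$ gets less than $1$. A contract in $R$ that has $i$ as a member beats $x$. So $R$ is externally stable.

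$\Longrightarrow$ Let $R$ be a stable set of contracts. It is nonempty and, by Lemma~\ref{lem:trap}, it uses only ordinary teams. Any single departure disbands such a team. So, by internal stability, each player $i$ gets the same payoff $r_i$ in all the contracts in $R$ of which she is a member. If there is no such contract, put $r_i = 0$. Let $\theta = 1 - r_0$; then $0 < \theta < 1$. We claim that
\begin{align}
\sum_{i \in T} r_i \geq \theta \qquad \text{if $T$ is an ordinary team or $T \in \mathcal{P}$.} \label{eq:need}
\end{align}
Suppose that this fails for some $T$. Let $T' = T$ if $T$ is an ordinary team, and let $T' = T \cup \{g\}$ for some $g \in H_T$ otherwise. Then $T'$ is feasible and $\sum_{i \in T'} r_i < \theta$. So there is a positive contract with team $T'$ that pays $r_0$ to the client and more than $r_i$ to each $i \in T'$. This contract is not in $R$, and no contract in $R$ beats it. This contradiction proves~\eqref{eq:need}.

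By~\eqref{eq:need}, some $q_k$ has $r_{q_k} > 0$. So $R$ has a contract with team $Q$, and hence $r_{q_k} \leq \theta/4$ for some $k$. Applying~\eqref{eq:need} to $\{p_j, q_k\}$ we get $r_{p_j} \geq 3\theta/4$ for every $j$. Thus, $R$ has a contract that pairs $p_j$ with a literal of $j$, and this literal gets at most $\theta/4$. For each $j$ choose one such literal and make it false. Three false literals have a total of at most $3\theta/4$. By~\eqref{eq:need}, every clause contains a true literal.
\end{proof}

\begin{existstub}
A market has a farsighted stable set (a) under the dissolution rule, and (b) under every continuation rule, provided that no team of surplus $w^*$ properly contains another such team. In case (a), for the project salary model with rational data, a vector of payoffs that describes such a set can be found with $O(n^2)$ calls to FCFT.
\end{existstub}
\begin{proof}
Choose $r_0$ with $0 < r_0 < w^*$. In case (b), choose it greater than every surplus other than $w^*$. We construct numbers $r_i \geq 0$, $i \in N$, such that
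\begin{align}
r_0 + \sum_{i \in T} r_i \geq w(T) \qquad \text{for all } T \in \feas, \label{eq:asp}
\end{align}
and such that each agent with $r_i > 0$ belongs to a \emph{tight} team, by which we mean a team $T$ for which~\eqref{eq:asp} is an equality and $r_j > 0$ for all $j \in T$.

We fix the values in rounds. In each round, let $\lambda$ be the least nonnegative number such that~\eqref{eq:asp} holds when all the values not yet fixed are set to $\lambda$. Such a number exists: in the first round $w^*$ satisfies the condition, and later the value of $\lambda$ from the previous round does. If $\lambda = 0$, we set the remaining values to $0$ and stop. Otherwise, by the minimality of $\lambda$, equality holds for some team with an unfixed member. We fix the values of all its unfixed members at $\lambda$. This team is tight, and its values never change again. There are at most $n+1$ rounds.

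Let $R$ consist of the contracts that have a tight team and pay according to $r$. Since $r_0 < w^*$, some agent has $r_i > 0$, and so $R \neq \emptyset$. No member of a contract in $R$ gains in another one, so $R$ is internally stable.

Let $x \notin R$ be a positive contract with team $T$. If $x_0 < r_0$, every contract in $R$ beats $x$. Assume that $x_0 \geq r_0$. By~\eqref{eq:asp} and $x \notin R$, some $i \in T$ has $x_i < r_i$. Take $y \in R$ that has $i$ as a member. It suffices to show that the departure of $i$ disbands the block of $x$, as then $y$ beats $x$. In case (a) this is immediate. In case (b) we have $w(T) > x_0 \geq r_0$, so $w(T) = w^*$. Hence, $T \setminus \{i\}$ is either not feasible or has a surplus below $r_0 \leq x_0$, and the remainder cannot carry on. Thus, $R$ is a stable set of contracts, and Lemma~\ref{lem:reduction} gives a farsighted stable set determined by $r$.

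It remains to compute $r$ in case (a) for the project salary model. One call to FCFT gives $w^*$, and we take $r_0 = w^*/2$. Condition~\eqref{eq:asp} says that, with the salaries $\phi_i^{\min} + r_i$, no team costs less than $v - r_0$. In each round we find $\lambda$ by the standard Newton method for parametric problems. We start from $\lambda = 0$ and ask for a cheapest team. If it violates~\eqref{eq:asp}, it has some number $k \geq 1$ of unfixed members; we raise $\lambda$ until this team satisfies~\eqref{eq:asp} with equality, and we ask again. After the increase, every team with at least $k$ unfixed members satisfies~\eqref{eq:asp}, because it was no cheaper before and its cost grew at least as much. So $k$ decreases with each violation. Each round takes at most $n+1$ calls, which gives $O(n^2)$ calls in total.
\end{proof}

\end{document}
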